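# A stepsize cap accelerates the improved Fletcher–Reeves conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** With exact line search, the improved Fletcher–Reeves (IFR) conjugate gradient method reduces to steepest descent. The online version of Xue et al. [19] caps the stepsize as a precaution against outliers. We ask what such a cap does to the complexity of IFR, and show that with exact gradients it accelerates the method. Suppose that the objective has an $L$-Lipschitz gradient and a Lipschitz Hessian, and that the cap is a small constant times $1/L$. Then some iterate is $\varepsilon$-stationary within $O(\varepsilon^{-7/4})$ iterations. No convexity is needed if the IFR factor is truncated at one. Under the Polyak–Łojasiewicz inequality with constant $\mu$, the same iterates converge from any starting point at the linear rate $1-\Omega(\sqrt{\mu/L})$, up to an explicit additive number of iterations. The method is monotone and uses no restarts or averaging. With a cap of $2/L$ or more, both conclusions fail.

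**Keywords:** conjugate gradient; Wolfe line search; acceleration; nonconvex optimization; iteration complexity

**Mathematics Subject Classification:** 65K05, 90C26, 90C60

## 1. Introduction

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We consider
$$\min_{w\in\mathbb R^n} f(w),\tag{1.1}$$
where $f$ is smooth, for example a regularized empirical risk. For iterates $w_k$ we write $g_k=\nabla f(w_k)$, and we put $f_*=\inf f$ and $\Delta=f(w_0)-f_*$. The Lipschitz constants of $\nabla f$ and $\nabla^2f$ are $L$ and $M$.

Xue et al. [19] built an online conjugate gradient (CG) algorithm for (1.1) on the IFR formula of Jiang and Jian [10]. This formula multiplies the Fletcher–Reeves (FR) parameter [5] by the fraction of the directional derivative that the line search leaves behind. An exact search therefore removes all momentum. The algorithm of [19] also clips each step at a value $\alpha_{\max}$. A clipped step stops short of the line minimizer, and so switches the momentum back on. Can this interaction make the method provably faster?

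Known guarantees for nonlinear CG do not suggest so. Chan-Renous-Legoubin and Royer [3] reach $\|g_k\|<\varepsilon$ in $O(\varepsilon^{-2})$ iterations, the order of gradient descent, by adding a restart test. Das Gupta et al. [4] found that classical formulas with exact line search can be slower than gradient descent. Karimi and Vavasis [12] obtain acceleration on convex functions by switching to Nesterov's method when CG stalls. Closest to our setting, Wang and Ye [17] studied FR with a fixed step. Their accelerated estimate is for quadratics and contains the uncontrolled condition number of the matrix of normalized gradients. Xiong et al. [18] recently noted the lack of theory for CG on nonconvex problems.

Outside the CG family, Carmon et al. [2] obtained the order $\varepsilon^{-7/4}$ up to a logarithm, and restarted momentum methods remove the logarithm [13, 14]. Restart-free methods use random momentum [9], or scheduled damping with averaged outputs [16]. He and Jiang [8] use gradient descent with stepsize tables run in epochs. Zhou [21] proved that the exponent $7/4$ is optimal for deterministic first-order methods.

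We prove that IFR with a cap of order $1/L$ finds an iterate with $\|g_k\|<\varepsilon$ in
$$O\big(\Delta L^{1/2}M^{1/4}\varepsilon^{-7/4}+\sqrt{L\Delta}\,\varepsilon^{-1}\big)\tag{1.2}$$
iterations. Under the Polyak–Łojasiewicz (PL) inequality $\|\nabla f\|^2\ge2\mu(f-f_*)$, the same run reaches $f(w_k)-f_*\le\xi\Delta$ in
$$O\Big(\sqrt{L/\mu}\,\big[\log(2/\xi)+(M^2\Delta/\mu^3)^{1/8}\big]\Big)\tag{1.3}$$
iterations. The method uses none of $M,\mu,f_*,\varepsilon$, nor the iteration counter. To our knowledge, these are the first such bounds for a nonlinear CG recurrence that is never restarted or replaced by another method.

Section 2 recalls IFR. Section 3 states the capped method and proves (1.2) and (1.3). Section 4 shows that the cap is needed and compares the bounds with earlier ones, and Section 5 concludes.

## 2. Background on IFR CG

A CG method sets $d_0=-g_0$ and
$$w_{k+1}=w_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{2.1}$$
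For a descent direction $d_k$, the IFR parameter is
$$\beta^{IFR}_{k+1}=|r_k|\,\beta^{FR}_{k+1},\qquad r_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\qquad \beta^{FR}_{k+1}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}.\tag{2.2}$$
Given $0<c_1<c_2<1$, the strong Wolfe conditions are $|r_k|\le c_2$ and
$$f(w_{k+1})\le f(w_k)+c_1\alpha_kg_k^Td_k.\tag{2.3}$$
For $c_2<1/\sqrt2$, Jiang and Jian [10] proved sufficient descent and $\liminf\|g_k\|=0$. Their analysis does not cover capped steps, for which $r_k$ can be arbitrarily close to one. These are the steps that produce acceleration.

## 3. The capped method and its analysis

### 3.1. Capped IFR CG

We write $\alpha$ for the cap $\alpha_{\max}$.

> **Algorithm 1: Capped IFR CG**
>
> Given $w_0$, $\alpha>0$ and $0<c_1<c_2<1$, set $d_0=-g_0$. For $k=0,1,\dots$, while $g_k\ne0$:
>
> 1. Choose any $\alpha_k\in(0,\alpha]$ such that (2.3) holds, $r_k\ge0$, and either $\alpha_k=\alpha$ or $r_k\le c_2$.
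> 2. Set $\tau_k=\min\{1,r_k\}$ and $\beta_{k+1}=\tau_k\beta_{k+1}^{FR}$, and apply (2.1).

Step $k$ is called *full* if $\alpha_k=\alpha$, and *short* otherwise.

**Remark 1.** If $f$ is convex, then $r_k\le1$, so $\beta_{k+1}$ is exactly (2.2). In that case, clipping at $\alpha$ any strong Wolfe step with $r_k\ge0$ gives an admissible step. For nonconvex $f$, the truncation keeps $\beta_{k+1}$ in the range $|\beta|\le\beta^{FR}$ of Gilbert and Nocedal [6].

**Remark 2.** An admissible step exists along every descent direction. Call a trial step too long if it violates (2.3) or has $r_k<0$. Accept $\alpha$ unless it is too long. Otherwise bisect $[0,\alpha]$: a midpoint that is too long becomes the upper end, any other midpoint with $r_k>c_2$ becomes the lower end, and the remaining ones are accepted. By the mean value theorem, the bracket always contains points with $r_k>c_2$ and with $r_k<c_1$. Its length is therefore at least $(c_2-c_1)|g_k^Td_k|/(L\|d_k\|^2)$, and the search ends.

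### 3.2. Theoretical analysis

**Assumption 1.** $f$ is bounded below and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** $\nabla^2f$ exists and is $M$-Lipschitz.

Until the end of Lemma 4, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $c_2$. We choose $\sigma>0$ sufficiently small in terms of these constants and put
$$h=\sigma^5,\qquad \ell=h^2,\qquad T=\sqrt{(1-c_2)/\ell}.$$
Thus $\ell$ depends only on $c_2$. **We assume $\alpha L\le\ell$.**

Replacing $f(w)$ by $f(\alpha\varepsilon w)/(\alpha\varepsilon^2)$ maps runs of Algorithm 1 to runs, and changes $(\alpha,\varepsilon,L,M,\Delta)$ into
$$\big(1,\ 1,\ \alpha L,\ \alpha^2\varepsilon M,\ \Delta/(\alpha\varepsilon^2)\big).\tag{3.1}$$
In the lemmas we therefore take $\alpha=1$ and $L\le\ell$. Define
$$G_k=\|g_k\|^2,\quad p_k=\frac{d_k}{G_k},\quad s_k=-g_k^Tp_k,\quad P_k=\frac{\|p_k\|^2}{s_k},\quad \theta_k=1-\tau_k,\quad m_k=\alpha_ks_kG_k.$$
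Condition (2.3) reads $f(w_k)-f(w_{k+1})\ge c_1m_k$. The first lemma adapts the classical FR recursions [1, 6].

**Lemma 1.** *We have $s_k\ge1$, so every $d_k$ is a descent direction, and*
$$s_{k+1}=1+\tau_kr_ks_k\ge1+\tau_k^2s_k,\tag{3.2}$$
$$\tau_k\|p_k\|\le\|p_{k+1}\|\le\tau_k\|p_k\|+G_{k+1}^{-1/2},\qquad P_{k+1}\le\Big(1-\frac1{s_{k+1}}\Big)P_k+\frac2{G_{k+1}}.\tag{3.3}$$
*Every short step satisfies*
$$\alpha_kG_k\|p_k\|^2\ge T^2s_k.\tag{3.4}$$

*Proof.* We have $s_0=1$ and $p_{k+1}=\tau_kp_k-g_{k+1}/G_{k+1}$. This gives (3.2) and
$$\|p_{k+1}\|^2=\tau_k^2\|p_k\|^2+(2s_{k+1}-1)/G_{k+1}.$$
Together with the triangle inequality and $\tau_k^2s_k\le s_{k+1}-1$, this proves (3.3). Finally, (3.4) follows from
$$(1-r_k)s_k=(g_{k+1}-g_k)^Tp_k\le\ell\alpha_kG_k\|p_k\|^2.\qquad\square$$

Call a step *exceptional* if it is short and $\|p_k\|>T$.

**Lemma 2.** *Suppose that $G_k\ge1$ for $i\le k\le i'$. At most $(\|p_i\|+i'-i)/700$ of these steps are exceptional, and all the others satisfy $m_k\ge s_k$.*

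*Proof.* By (3.3), $\sum_{k=i}^{i'}\theta_k\|p_k\|\le\|p_i\|+i'-i$. An exceptional step contributes at least $(1-c_2)T\ge700$ to this sum. The bound $m_k\ge s_k$ is immediate for full steps, and follows from (3.4) for the remaining short steps. □

We also need a perturbed inequality of Landau–Kolmogorov type.

**Lemma 3.** *Let $D$ be a linear operator on a real normed space with $\|D\|\le\zeta/2$, where $\zeta>0$. Let $(X_k)_{k\in\mathbb Z}$ be a finitely supported sequence of bounded linear functionals. For an element $Q$ of the space, put*
$$n_i^2=\sum_kX_k(D^iQ)^2,\qquad \mathcal E^2=\sum_k\|X_{k+1}-X_k(I+D)\|^2.$$
*Then $n_i\le(i+1)\zeta^i\max\{n_0,\,3\|Q\|\mathcal E/\zeta\}$ for all $i\ge0$.*

*Proof.* Write $x_k^i=X_k(D^iQ)$. Then $x^i_{k+1}-x^i_k=x_k^{i+1}+z_k^i$, where $\|z^i\|_2\le(\zeta/2)^i\|Q\|\mathcal E$. For $i\ge1$, summation by parts gives
$$n_i^2=-\sum_kx_{k+1}^{i-1}(x_k^{i+1}+z_k^i)-\sum_kx_k^iz_k^{i-1}\le n_{i-1}n_{i+1}+n_{i-1}\|z^i\|_2+n_i\|z^{i-1}\|_2.$$
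The sequence $n_i/((i+1)\zeta^i)$ tends to zero, so it attains its maximum $S$. If this happens at some $i\ge1$, then
$$(i+1)^2S^2\le i(i+2)S^2+(3i+2)2^{-i}S\|Q\|\mathcal E/\zeta,$$
and hence $S\le3\|Q\|\mathcal E/\zeta$. Otherwise $S=n_0$. □

The next lemma is the core of the paper. It says that $N$ steps with gradient norms at least one decrease $f$ by order $N^2$, whereas gradient descent guarantees order $N$.

The idea is as follows. Where the Hessian is close to a constant matrix $H$, the quantity $1/G_k-p_k^THp_k$ is nearly conserved by small FR steps. The IFR factor increases it by about $(\theta_ks_k)^2/m_k$, but its total increase is bounded. On the other hand, (3.2) forces $\sum\theta_ks_k$ to be of order $N$ unless $s_k$ becomes large. The Cauchy–Schwarz inequality then bounds $\sum m_k$ from below. Using a small decrease of $f$ to keep the Hessian nearly constant follows [11, 13].

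**Lemma 4.** *Let Assumptions 1 and 2 hold. There are $\gamma>0$ and $N_0$, depending only on $c_2$, with the following property. If*
$$N\ge N_0,\qquad MN^4\le\gamma,\qquad s_j\le N,\qquad P_j\le34N,$$
*and $G_k\ge1$ for $j\le k\le j+N$, then $\sum_{k=j}^{j+N}m_k>\gamma N^2$.*

*Proof.* We take $\gamma\le\ell/80$ small and $N_0$ large, after fixing $\sigma$. Suppose that $\sum m_k\le\gamma N^2$. All indices below lie in $[j,j+N]$. In calculations about one step we often omit the subscript $k$, except on $\alpha_k$.

**Step 1: basic identities.** By (3.3), $\|p_k\|\le7N$ and $P_k\le36N$. By Lemma 2, at most $N/100$ steps are exceptional. Put
$$H_k=\int_0^1\nabla^2f(w_k+t\alpha_kd_k)\,dt,\qquad H=H_j,$$
$$\nu_k=\|H_{k+1}-H\|+N\tau_k\|p_k\|\,\|H_{k+1}-H_k\|.$$
Step $k$ has length $m_k\|p_k\|/s_k$, so $\|H_{k+1}-H\|\le7M\gamma N^3$. Since $\tau_k\|p_k\|\le\min\{\|p_k\|,\|p_{k+1}\|\}$, we also have
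$$\tau_k\|p_k\|\,\|H_{k+1}-H_k\|\le M(m_kP_k+m_{k+1}P_{k+1}).$$
Consequently $\sum\nu_k\le79\gamma^2\le\ell$. We write $e_k=\nu_k+1/N$, so that $\sum e_k\le2$.

Define
$$E_k=p_k^TH_kp_k,\quad a_k=-g_k^TH_kp_k,\quad b_k=-g_{k+1}^TH_kp_k,\quad y_k=G_k\|H_kp_k\|^2,$$
$$\rho_k=1+\delta_k=\frac{G_{k+1}}{G_k},\qquad Z_k=\frac{(\theta_ks_k)^2}{m_k}=\frac{\theta_k^2s_k}{\alpha_kG_k},\qquad\omega_k=\max\Big\{1,\frac{\|g_k\|}N\Big\}.$$
From $g_{k+1}-g_k=\alpha_kG_kH_kp_k$ and Cauchy–Schwarz,
$$a-b=\alpha_ky,\qquad\delta=-\alpha_k(a+b),\qquad a^2\le y,\qquad(1-r)s=\alpha_kG_kE_k.\tag{3.5}$$
In particular $(1-\tau^2)E_k=(1+\tau)Z_k$, both sides being zero when $r\ge1$. Substituting $p_{k+1}=\tau p_k-g_{k+1}/G_{k+1}$ gives
$$|a_{k+1}-\tau b|\le\ell+\nu_k\omega_{k+1}.\tag{3.6}$$
It also gives $E_{k+1}=a_{k+1}/G_{k+1}+\tau p_k^TH_{k+1}p_{k+1}$. Replacing $H_{k+1}$ by $H_k$ in the last term costs at most $7\nu_k$, so
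$$E_{k+1}=E_k-(1+\tau)Z_k+\frac{a_{k+1}+\tau b}{G_{k+1}}+O(\nu_k).\tag{3.7}$$

**Step 2: choice of endpoints.** Let $q=\lfloor N/16\rfloor$. There cannot be $q$ consecutive indices with $s_k\ge q$, because Lemma 2 would give $\sum m_k\ge q(q-N/100)>\gamma N^2$. We claim that every interval $I\subset[j,j+N)$ of $4q$ indices has three properties.

(i) *We have $\sum_I\theta_ks_k\ge q$. In particular, $E_k>0$ for some $k\in I$.* Indeed, (3.2) gives $s_{k+1}\ge s_k+1-2\theta_ks_k$. If the sum were smaller than $q$, the last $q$ indices of $I$ would have $s_k\ge q$.

(ii) *Some $k\in I$ has $E_k\le2$.* Suppose not. A nonexceptional short step has $E_k\le\ell T^2<1$, so all nonexceptional steps in $I$ are full. By (3.5), they satisfy $\theta_ks_k>2$. Since $r_k<1$ on $I$, we have $s_{k+1}\le s_k+1-\theta_ks_k$. Thus $s_k$ falls by at least one at nonexceptional steps and rises by at most one at the others. As it stays positive, the first $q$ indices of $I$ have $s_k\ge3q-N/50\ge q$, which is impossible.

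(iii) *Some $k\in I$ has $b_k\le h/2$.* Suppose not. By (3.5), $G_k$ decreases on $I$, and $G_{k+1}\le(1-h)G_k$ at full steps. Full steps have $1\le G_k\le m_k\le N^2$, so $I$ contains $O(h^{-1}\log N)$ of them. If steps $k$ and $k+1$ are both short, then (3.3) and (3.4) give
$$\|p_{k+1}\|\le c_2\|p_k\|+\|p_{k+1}\|/T,$$
and hence $\|p_{k+1}\|\le\sqrt{c_2}\,\|p_k\|$. By (3.4), short steps also have $1/N\le\|p_k\|\le7N$. Every run of short steps therefore has length $O(\log N)$. So $4q=O(h^{-1}\log^2N)$, which is false for $N\ge N_0$.

Take four consecutive such intervals. Choose $k'$ in the first with $b_{k'}\le h/2$, choose $k_1$ in the second with $E_{k_1}\le2$, and choose $k_2$ in the fourth with $E_{k_2}>0$. The third interval gives
$$\sum_{k_1\le k<k_2}\theta_ks_k\ge q.\tag{3.8}$$

**Step 3: the gradient norm cannot drop abruptly.** Since $\alpha_k^2G_k\le m_k\le N^2$, we have $\alpha_k\omega_k\le1$. In particular, $\omega_k=1$ at full steps. Let $\bar\nu_k=\sum_{j\le i<k}\nu_i\le h$. We show by induction that
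$$a_k\le h+\bar\nu_k\omega_k\qquad(k>k').$$
For $k=k'+1$ this follows from (3.6). If it holds at $k$, then $\alpha_ka_k\le2h$, and so
$$\|g_{k+1}\|\ge g_k^Tg_{k+1}/\|g_k\|=(1-\alpha_ka_k)\|g_k\|\ge(1-2h)\|g_k\|.$$
As $c_2\le1-2h$, it follows that $\tau\omega_k\le\omega_{k+1}$ for both kinds of step. A full step has $b\le a-a^2\le h-h^2+\bar\nu_k$. A short step has $\tau b\le c_2h+\bar\nu_k\omega_{k+1}$. In both cases (3.6) completes the induction. Thus, for $k\ge k_1$,
$$b_k\le a_k\le2h\omega_k,\qquad\tau_k\omega_k\le\omega_{k+1},\qquad G_{k+1}\ge G_k/2.\tag{3.9}$$

**Step 4: a potential for arbitrary steps.** Let $A_k=\max\{-a_k,0\}$ and $B_k=\max\{-b_k,0\}\ge A_k$. Let $\iota_k=1/12$ if $s_k<3/2$, and $\iota_k=0$ otherwise. Let $\hat y_k=y_k$ if $y_k\ge\sigma^2/4$, and $\hat y_k=0$ otherwise. Define
$$\Phi_k=\frac1{G_k}\Big(\frac1{1+A_k}-\iota_k\Big)-E_k,\qquad\eta_k=\min\{1,\ \theta_k+|\delta_k|+\hat y_k\}.$$
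We claim that
$$\Phi_{k+1}-\Phi_k\ge c\Big(Z_k+\frac{\eta_k^2}{G_k}\Big)-\frac{Ch}{G_k}-Ce_k.\tag{3.10}$$

By (3.6) and (3.9), both $-a_{k+1}$ and $A_{k+1}$ lie within $4h\omega_{k+1}$ of $\tau B$, and $-\tau b\ge\tau B-2h\omega_{k+1}$. By (3.5),
$$1+\alpha_kB-4h\le\rho\le1+\alpha_k(A+B)\le(1+A)(1+\alpha_kB).$$
Put $x=\tau\alpha_kB\le\tau B$. The function $t\mapsto(1+t)^{-1}+2t$ increases for $t\ge0$. Also $(1+\tau)\theta^2\le1$ and $\omega_{k+1}/G_{k+1}\le2/G_k+1/N$. Hence (3.7) gives
$$\Phi_{k+1}-\Phi_k\ge\frac{F-\iota_{k+1}}{G_{k+1}}+\frac{\theta^2(s/\alpha_k-1)+\iota_k}{G_k}-\frac{Ch}{G_k}-Ce_k,\tag{3.11}$$
where
$$F=\frac1{1+x}+2x-(1+\alpha_kB)+(1+\tau)\theta^2(1+\alpha_kB)=\frac{x^2}{1+x}+(1+\tau)\theta^2-\theta\tau x.$$
Since
$$\theta\tau x=\theta\tau\frac{x^2}{1+x}+\theta\tau\frac x{1+x}\le\frac{x^2}{4(1+x)}+\tau^2\theta^2+\frac{x^2}{4(1+x)^2},$$
we have $F\ge\theta^2+x^2/(2+2x)$. If $s_{k+1}<3/2$, then $\tau^2<1/2$ and $\theta^2>1/12$. So $\iota_{k+1}\le\theta^2$ always. Considering $s<3/2$ and $s\ge3/2$ separately shows that the second term on the right of (3.11) is at least $Z_k/12$. The first two terms therefore sum to at least
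$$\frac{Z_k}{12}+\frac{x^2}{2(1+x)G_{k+1}}.$$
Note that $Z_k\ge\theta^2/G_k$. This proves (3.10) if the step is short or $\theta\ge1/2$. Otherwise $x\ge B/2$ and $\rho\le1+2B$, so the last fraction is at least $c\min\{1,B^2\}/G_k$. In this case $|\delta|+y\le3B+6h$, and (3.10) follows again.

**Step 5: a potential for quiet steps.** We cannot afford the loss $Ch/G_k$ at each of $N$ steps, so a finer potential is needed when $\eta_k$ is small. Put
$$v_k=H_kd_k,\qquad u_k=g_k+v_k/2,\qquad W=H(I-H/4)^{-1}.$$
Then $\|v_k\|^2=y_kG_k$. On pairs $(u,v)$, consider the Störmer–Verlet map
$$\mathcal V(u,v)=\big((I-H/2)u+(I-H/4)v,\ -Hu+(I-H/2)v\big)$$
and the quadratic forms
$$J=\tfrac12(\|v\|^2+u^TWu),\quad Q_0=u^Tv,\quad Q_1=\tfrac12(\|v\|^2-u^TWu),\quad Q_2=u^TWv.$$
The identity $(I-H/2)^2+H(I-H/4)=I$ gives $J\circ\mathcal V=J$. This is the standard modified energy of the Verlet scheme [7, 15]. Write $J_k=J(u_k,v_k)$ and define
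$$\tilde\Phi_k=\frac{1+a_k-\iota_k}{G_k}-E_k-\frac{J_k}{2G_k^2},\qquad\chi_k=\min\{1,\max\{0,\,2-2y_k/\sigma^2\}\},$$
$$\Psi_k=(1-\chi_k^2)\Phi_k+\chi_k^2\tilde\Phi_k,\qquad R_k=\chi_k\frac{|Q_1(u_k,v_k)|+|Q_2(u_k,v_k)|}{G_k}.$$
From $a_k^2\le y_k$ and (3.9),
$$|\tilde\Phi_k-\Phi_k|\le C(y_k+h)/G_k+C/N\qquad\text{if }y_k\le1.\tag{3.12}$$
If $\sigma^2/4\le y_k\le\sigma^2$, then $|u_k^TWu_k|\le C\ell G_k\le\|v_k\|^2/2$. Hence, for every $k$,
$$\chi_k\hat y_k\le4R_k.\tag{3.13}$$
We claim that
$$\Psi_{k+1}-\Psi_k\ge c\Big(Z_k+\frac{\eta_k^2}{G_k}\Big)-C\frac{\eta_kR_k}{G_k}-Ce_k.\tag{3.14}$$

Call step $k$ *quiet* if $\eta_k\le\sqrt\sigma$. For other steps, (3.14) follows from (3.10) and (3.12), since losses of size $C\sigma^2/G_k$ are absorbed by $c\eta_k^2/G_k$.

Now let step $k$ be quiet. It is full, because short steps have $\eta_k\ge1-c_2$, and therefore $\omega_{k+1}\le2$. With $\beta=\tau\rho$, (2.1) gives $v_{k+1}=\beta v_k-Hg_{k+1}+O(\nu_k\|g_k\|)$. Since $g_{k+1}=u_k+v_k/2$, this means that
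$$(u_{k+1},v_{k+1})=\mathcal V\big(u_k-\tfrac12(\beta-1)v_k,\ \beta v_k\big)+O(\nu_k\|g_k\|).\tag{3.15}$$
In particular, $\sqrt{y_{k+1}}=(1+O(\eta))\sqrt{y_k}+O(\ell)$. If $\chi_{k+1}\ne\chi_k$, then $y_k$ and $y_{k+1}$ both lie in $[\sigma^2/4,2\sigma^2]$, and $\eta\ge\sigma^2/4$. It follows that
$$|\chi_{k+1}-\chi_k|\le C\eta.\tag{3.16}$$
We estimate the three terms in
$$\Psi_{k+1}-\Psi_k=(1-\chi_k^2)(\Phi_{k+1}-\Phi_k)+(\chi_{k+1}^2-\chi_k^2)(\tilde\Phi_{k+1}-\Phi_{k+1})+\chi_k^2(\tilde\Phi_{k+1}-\tilde\Phi_k).$$

*First term.* If $\chi_k<1$, then $\eta\ge\sigma^2/2$, so $h\le4\sigma\eta^2$. By (3.10), the first term is at least $c(1-\chi_k^2)(Z_k+\eta^2/G_k)-Ce_k$.

*Second term.* By (3.12), (3.13) and (3.16), its absolute value is at most
$$C(\chi_k+\eta)\eta\hat y_k/G_k+C/N\le C(\eta R_k+\sigma^2\eta^2)/G_k+C/N$$
whenever it is nonzero.

*Third term.* We may assume $y\le\sigma^2$. Evaluate $Q_1,Q_2$ at $(u_k,v_k)$. By (3.15) and the invariance of $J$,
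$$J_{k+1}=J_k+(\beta-1)(\|v_k\|^2-Q_2/2)+O\big((\sigma^2\eta^2+\nu_k)G_k\big).$$
Use $J_k=\|v_k\|^2-Q_1$, $\beta-1=\delta-\theta+O(\eta^2)$ and $\rho^2=1+2\delta+O(\eta^2)$ to obtain
$$\frac{J_{k+1}}{G_{k+1}^2}-\frac{J_k}{G_k^2}=-\frac{y(\delta+\theta)}{G_{k+1}}+O\Big(\frac{\eta(|Q_1|+|Q_2|)}{G_k^2}+\frac{\sigma^2\eta^2}{G_k}+\nu_k\Big).$$
By (3.5), $a=(y-\delta)/2$ and $b=-(y+\delta)/2$. So (3.7) shows that the increment of $(1+a_k)/G_k-E_k$ is
$$(1+\tau)Z_k+\frac{\theta b-a\delta}{G_{k+1}}+O(\nu_k)=(1+\tau)Z_k+\frac{\delta^2-\theta\delta-y(\delta+\theta)}{2G_{k+1}}+O(\nu_k).$$
The terms $y(\delta+\theta)$ cancel in $\tilde\Phi_{k+1}-\tilde\Phi_k$. Moreover $\iota_{k+1}=0$, and
$$Z_k+\frac{\delta^2-\theta\delta}{2G_{k+1}}\ge Z_k+\frac{\delta^2-\theta^2}{4G_{k+1}}\ge\frac{Z_k}2+\frac{\delta^2}{8G_k}.$$
Finally, $\chi_k^2\hat y_k^2\le4\eta R_k$ by (3.13). The third term is therefore at least
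$$c\chi_k^2(Z_k+\eta^2/G_k)-C(\eta R_k+\sigma^2\eta^2)/G_k-C\nu_k.$$
Adding the three estimates and absorbing $C\sigma^2\eta^2/G_k$ proves (3.14).

**Step 6: the remainders $R_k$.** From now on, sums run over $k_1\le k<k_2$. Put $S^2=1+\sum\eta_k^2/G_k$. We show that
$$\sum R_k^2/G_k\le C\sigma S^2.\tag{3.17}$$
Give pairs the norm $(\|u\|^2+\sigma^{-2}\|v\|^2)^{1/2}$, and give quadratic forms the supremum norm on its unit ball. Then $\|Q_0\|\le\sigma$ and $\|\mathcal V-I\|\le C\sigma$. Let $UQ=Q\circ\mathcal V$ and $D=U-I$. Then $\|D\|\le\zeta/2$, where $\zeta$ is an absolute constant times $\sigma$.

In an eigenbasis of $H$, the map $\mathcal V$ and the forms $Q_i$ split into two-dimensional pieces, one for each eigenvalue $\lambda$. On such a piece, substitution gives
$$U^{\pm1}Q_0=\big(2(1-\lambda/2)^2-1\big)Q_0\pm2(1-\lambda/2)(1-\lambda/4)Q_1.$$
Thus $(2+U+U^{-1})Q_0=(2-\lambda)^2Q_0$. The operator $\Lambda=2-(2+U+U^{-1})^{1/2}$, defined by its power series in $D$, therefore satisfies $\Lambda Q_0=\lambda Q_0$ on this piece. Hence
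$$Q_1=\tfrac14(U-U^{-1})(1-\Lambda/2)^{-1}(1-\Lambda/4)^{-1}Q_0,\qquad Q_2=\Lambda(1-\Lambda/4)^{-1}Q_0.$$
These formulas do not involve $\lambda$, so they hold for the whole forms. Each applies to $Q_0$ a fixed function of $D$ that is analytic near zero and vanishes at zero. Therefore
$$Q_l=\sum_{i\ge1}\psi_{li}D^iQ_0,\qquad|\psi_{li}|\le C^i\qquad(l=1,2).\tag{3.18}$$

Define $X_k(Q)=\chi_kG_k^{-3/2}Q(u_k,v_k)$ for $k_1\le k<k_2$, and $X_k=0$ otherwise. Then $\|X_k\|\le C/\sqrt{G_k}$. For $k_1\le k<k_2-1$,
$$\|X_{k+1}-X_kU\|\le C\big(\eta_k/\sqrt\sigma+\nu_k/\sigma\big)/\sqrt{G_k}.$$
For quiet steps this follows from (3.15) and (3.16), since either both functionals vanish or $y_k,y_{k+1}\le2\sigma^2$. For other steps it follows from the bound on $\|X_k\|$ and (3.9). The two boundary terms are $O(1)$. So $\mathcal E\le CS/\sqrt\sigma$ in Lemma 3.

At a full step, $Q_0(u_k,v_k)=\delta_kG_k/2$. At a short step, $\eta_k\ge1-c_2$. Together with the bound on $\|X_k\|$, this gives $|X_k(Q_0)|\le C\eta_k/\sqrt{G_k}$, so $n_0\le CS$. Lemma 3 with $Q=Q_0$ now yields
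$$n_i\le C(i+1)\zeta^iS/\sqrt\sigma.$$
The series (3.18) starts at $i=1$. Hence $\big(\sum X_k(Q_l)^2\big)^{1/2}\le C\sqrt\sigma\,S$ for $l=1,2$, which is (3.17).

**Step 7: conclusion.** By (3.12), $|\Psi_k+E_k|\le C$. The choice of $k_1$ and $k_2$ thus gives $\Psi_{k_2}-\Psi_{k_1}\le C$. Summing (3.14) and using (3.17) with Cauchy–Schwarz,
$$C\ge c\sum Z_k+(c-C\sqrt\sigma)S^2.$$
So $\sum Z_k\le C$. By (3.8),
$$q^2\le\Big(\sum\theta_ks_k\Big)^2\le\sum Z_k\sum m_k\le C\gamma N^2.$$
This is a contradiction when $\gamma$ is small. □

We now return to the original scaling and state the main results. From here on, $c$ and $C$ depend only on $c_1$ and $c_2$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with $\alpha\le\ell/L$. Let $\varepsilon>0$, $k_0\ge0$ and $K\ge1$. Suppose that $\|g_k\|\ge\varepsilon$ for all $k<k_0+K$ and that $\sum_{k<k_0}\varepsilon/\|g_k\|\le K$. Then, with $\Delta'=f(w_{k_0})-f_*$,*
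$$K\le C\min\left\{\frac{\Delta'}{\alpha\varepsilon^2},\ \ \frac{\sqrt{\Delta'}}{\sqrt\alpha\,\varepsilon}+\frac{\Delta'M^{1/4}}{\sqrt\alpha\,\varepsilon^{7/4}}\right\}.\tag{3.19}$$
*The first bound does not require Assumption 2. In particular, $k_0=0$ and $\alpha=\ell/L$ give (1.2).*

*Proof.* Rescale by (3.1), and consider the $K$ indices starting at $k_0$. Let $\Sigma$ be the sum of $m_k$ over them, so that $\Sigma\le\Delta'/c_1$. By (3.3), $\|p_{k_0}\|\le K+1$ and $P_{k_0}\le2K+2$. By Lemma 2, at most $K/4$ steps are exceptional. Hence $\Sigma\ge3K/4$, which is the first bound.

For the second bound it suffices to prove
$$\Sigma\ge cK\min\{K,M^{-1/4}\}.\tag{3.20}$$
Let $N=\lfloor\min\{K/8,(\gamma/M)^{1/4}\}\rfloor$. If $N<N_0$, then (3.20) follows from $\Sigma\ge3K/4$. So let $N\ge N_0$. If at least $K/2$ indices have $s_k>N$, then Lemma 2 gives $\Sigma\ge KN/4$, as required.

Otherwise more than $K/2$ indices have $s_k\le N$. Summing the last inequality in (3.3) gives
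$$\sum_{k_0<k<k_0+K}P_{k-1}/s_k\le4K,$$
so at most $K/8$ indices have $P_{k-1}>32s_k$. Discard these, the index $k_0$, and the last $N$ indices. At least $K/8$ indices $j$ with $s_j\le N$ remain, and each has $P_j\le32N+2\le34N$. Among their windows $[j,j+N]$, at least $K/(8(N+1))$ can be chosen pairwise disjoint. Lemma 4 then gives $\Sigma\ge\gamma KN/16$, which proves (3.20). □

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $f$ satisfy the PL inequality with constant $\mu>0$, and run Algorithm 1 with $\alpha\le\ell/L$. For $0<\xi<1$, we have $f(w_k)-f_*\le\xi\Delta$ whenever*
$$k\ge\frac C{\sqrt{\alpha\mu}}\left[\log\frac2\xi+\Big(\frac{M^2\Delta}{\mu^3}\Big)^{1/8}\right].\tag{3.21}$$
*The same conclusion holds for $k\ge C(\alpha\mu)^{-1}\log(2/\xi)$, even without Assumption 2.*

*Proof.* Put $\varepsilon_i=4^{-i}\sqrt{2\mu\Delta}$ and $t_0=0$. For $i\ge1$, let $t_i$ be the first index with $\|g_{t_i}\|<\varepsilon_i$, which is finite by Theorem 1. Let $K_i=t_i-t_{i-1}$. Then
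$$f(w_{t_i})-f_*\le\frac{\varepsilon_i^2}{2\mu}=16^{-i}\Delta,\qquad\sum_{k<t_{i-1}}\frac{\varepsilon_i}{\|g_k\|}\le\sum_{l<i}4^{l-i}K_l.$$
Either $K_i$ is at most the last sum, or Theorem 1 applies with $k_0=t_{i-1}$, $\varepsilon=\varepsilon_i$ and $\Delta'\le8\varepsilon_i^2/\mu$. In both cases,
$$K_i\le\sum_{l<i}4^{l-i}K_l+\frac C{\sqrt{\alpha\mu}}\Big[1+\Big(\frac{M\varepsilon_i}{\mu^2}\Big)^{1/4}\Big].$$
Sum over $i\le\lceil\log_{16}(1/\xi)\rceil$. The double sum is at most $\frac13\sum K_i$, and the terms $\varepsilon_i^{1/4}$ form a geometric series. Since $f(w_k)$ decreases, this proves (3.21). Using the first bound in (3.19) instead proves the last assertion. □

## 4. Comparisons

We first show that the cap is responsible for the acceleration.

**Proposition 1.** *Let $c_1\le1/2$, $0<\mu<L$, $\varepsilon>0$ and $\alpha\ge2/L$. There is a run of Algorithm 1 on a quadratic with eigenvalues $\mu$ and $L$ such that $\|g_k\|\ge\varepsilon$ and $f(w_k)-f_*\ge\Delta/4$ for all*
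$$k\le\frac{L/\mu+1}4=\frac{L\Delta}{8\varepsilon^2}.$$

*Proof.* We use the classical zigzag of steepest descent. Take $f(w)=\frac12w^T\operatorname{diag}(\mu,L)w$ and $g_0=(2\varepsilon,2\varepsilon)^T$, so that $\Delta=2\varepsilon^2(1/\mu+1/L)$. The exact steps all equal $2/(L+\mu)$ and are admissible. They give $r_k=\beta_{k+1}=0$. With $\varrho=(L-\mu)/(L+\mu)$,
$$g_k=2\varepsilon\varrho^k\big(1,(-1)^k\big)^T,\qquad f(w_k)=\varrho^{2k}\Delta.$$
In the stated range, Bernoulli's inequality gives $\varrho^k\ge1/2$. □

Thus, with a large cap or no cap, IFR can need order $\varepsilon^{-2}$ or $L/\mu$ iterations even when $M=0$.

The bound (1.2) improves the order $\varepsilon^{-2}$ known for nonlinear CG [3] to the optimal exponent [21], under the additional Assumption 2. Unlike the guarantees in [16], it concerns the iterates themselves. It counts iterations. A step accepted at the cap costs one function and gradient evaluation. In the scaling (3.1), and before the tolerance is reached, $\|d_k\|^2/|g_k^Td_k|=G_kP_k\le4\ell\Delta(k+1)$. By Remark 2 and Theorem 1, any other step therefore costs $O(\log(2+\Delta/(\alpha\varepsilon^2)))$ evaluations. Our evaluation bound carries this logarithm, which [13, 14, 16] avoid.

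For PL functions with only a Lipschitz gradient, the factor $L/\mu$ cannot be improved [20], so (3.21) needs some extra hypothesis such as Assumption 2. For strongly convex functions with fixed $L,M,\Delta$, Orvieto [15] proved that a heavy-ball method tuned to these constants and to $\mu$ needs $O(\kappa^{3/4}\log(2/\xi))$ iterations, where $\kappa=L/\mu$. In that setting, (1.3) reads $O(\kappa^{7/8}+\kappa^{1/2}\log(2/\xi))$. Our additive term is larger. However, the coefficient of the logarithm has the optimal order, and neither convexity nor tuning to $\mu,M,\Delta$ is required.

## 5. Conclusions

The IFR factor and the stepsize cap each give only the speed of gradient descent when used alone. Together they attain the order $\varepsilon^{-7/4}$ on nonconvex problems and an accelerated linear rate under the PL inequality, in one monotone run without restarts. Both theorems apply to the $l_2$-regularized logistic regression studied in [19].

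Two questions remain open. The constant $\ell$ produced by our proof is very small, whereas Proposition 1 only excludes $\alpha L\ge2$, so the largest accelerating cap is unknown. Our analysis also uses exact gradients, and does not determine which mini-batch sizes preserve the acceleration in the online algorithm.
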